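\documentclass[aps,preprint]{revtex4}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Factorization of analytic complexity functions on a single alphabet: power-law and hypergeometric escorts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Measure of complexity, factorization, escort functions, data processing, Fuchsian equations}
\pacs{05.90.+m; 89.70.+c; 02.30.Hq}

\begin{abstract}
Tops\o e showed that a complexity function built from a Csisz\'ar generator splits into \textit{escort functions} and \textit{surprise factors} only in the Tsallis case. Here the generator is discarded. The divergence is assumed to be real-analytic on every finite alphabet and invariant under sufficient reductions. Factorization, into any finite number of arbitrary products, is demanded on one alphabet only. The escort functions which can then occur are determined exactly. With three or more letters they are the finite combinations of products of powers and logarithms of the point probabilities. With two letters they are the solutions of Fuchsian equations with singular points among $0,1,\infty$. All of them occur for divergences which obey the data processing inequality on every alphabet. Moreover, each Tsallis divergence of order in $]0,1]$ has a deformation which obeys data processing and whose complexity keeps the two-term product form on two letters, with a hypergeometric escort function, but needs infinitely many terms on three.
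\end{abstract}

\maketitle

\section{Complexity without a generator}

This note is concerned with the following question: \textit{to what extent are the power laws of non-extensive statistical physics forced by the demand that system and observer enter the complexity function separately?}

We use the framework of Tops\o e \cite{T04,T06}. Let $\Delta_n$ be the set of strictly positive distributions on $n\ge2$ letters. Nature picks $P\in\Delta_n$ and the observer picks $Q\in\Delta_n$. For fixed $P$, the \textit{complexity} $\Phi(P\Vert Q)$ has its only minimum at $Q=P$. \textit{Entropy} is $S(P)=\Phi(P\Vert P)$ and \textit{divergence} is $D=\Phi-S$. Throughout we write
\[
r_i=p_i/q_i\,,\qquad Z_b=\sum_i q_ir_i^b\,.
\]
The theorem of \cite{T06} deals with functions $\Phi=\sum_i(q_if(r_i)-f(p_i))$, where $f$ is an analytic and strictly convex generator. It says that a factorization
\begin{equation}\label{product}
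\Phi(P\Vert Q)=\sum_i\xi(p_i)\zeta(q_i)\,,
\end{equation}
with analytic factors normalized by $\xi(1)=1$ and $\zeta(1)=0$, holds generally only for the entropies of Tsallis \cite{Tsallis}. For the entropy of order $a$ the escort function is $\xi(x)=x^a$ and the surprise factor is $\zeta(y)=\int_y^1z^{-a}dz$.

We keep only two consequences of the existence of a generator. A divergence, defined on $\Delta_n\times\Delta_n$ for all $n$, is called \textit{admissible} if it is real-analytic on each of these sets and satisfies \textit{sufficiency}: it is unchanged when the letters are permuted, and when a letter is split in two in the same proportion for $P$ and for $Q$. It is \textit{monotone} if it never increases when $P$ and $Q$ are sent through the same channel, between any two finite alphabets. Monotonicity implies sufficiency.

We also relax \eqref{product}. We say that $\Phi$, or $D$, \textit{factorizes finitely on $n$ letters} if
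\begin{equation}\label{finite}
\Phi(P\Vert Q)=\sum_{k=1}^R\xi_k(P)\zeta_k(Q)\qquad(P,Q\in\Delta_n)
\end{equation}
for some finite $R$ and some functions $\xi_k,\zeta_k$ of the entire distributions. This means that the space
\[
\mathcal E_n=\operatorname{span}\{D(\cdot\Vert Q):Q\in\Delta_n\}
\]
has finite dimension. We then call its members the \textit{escort functions} on $n$ letters. If $1,\zeta_1,\dots,\zeta_R$ are linearly independent, $\mathcal E_n$ is spanned by the $\xi_k$ and the entropy. Halving a letter shows that, under sufficiency, finite factorization on $n+1$ letters implies finite factorization on $n$ letters.

Two classes of functions will appear. A \textit{power law} on $\Delta_n$ is a real function which is a finite linear combination of products
\begin{equation}\label{power}
p^{\mathbf a}\ln^{\mathbf k}p=\prod_{i=1}^np_i^{a_i}(\ln p_i)^{k_i}\,,\qquad a_i\in\mathbb C,\quad k_i\in\{0,1,2,\dots\}\,.
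\end{equation}
A real function $\varphi$ on $\Delta_2=\{(x,1-x):0<x<1\}$ is \textit{Fuchsian} if it solves an equation
\begin{equation}\label{fuchs}
\varphi^{(m)}=\sum_{l=1}^mc_l(\alpha_1,\alpha_2)\,\varphi^{(m-l)}\,,\qquad\alpha_1=\frac1x,\quad\alpha_2=\frac1{x-1}\,,
\end{equation}
where $c_l$ is a real \textit{form} (homogeneous polynomial) of degree $l$. These are the equations of Fuchsian type with no singular points other than $0,1,\infty$. Their solutions include hypergeometric functions and polylogarithms.

The closest earlier results prescribe the shape of the divergence. For $n\ge3$, a sum over letters which satisfies sufficiency is a Csisz\'ar divergence, see Pardo and Vajda \cite{PV} and the discussion in \cite{Jiao}. Within the Csisz\'ar class, power laws are singled out by a Bregman representation (Amari \cite{Amari}) and by tensorization (Cruz, Calmon and Yu \cite{CCY}), while sums of several products lead to Levi-Civita's functional equation, cf.\ Dong and Liang \cite{DL}. Jiao, Courtade, No, Venkat and Weissman \cite{Jiao} dispense with the sum over letters but keep the linear escort functions $p_i$. They prove that a Bregman divergence which satisfies sufficiency on $n\ge3$ letters is a multiple of Kullback--Leibler divergence. Following Fischer \cite{Fischer}, they also find many exceptions which are defined on two letters only.

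We ask for more regularity than \cite{Jiao}, and we ask for it on all alphabets. In return, nothing is assumed about the factors in \eqref{finite} or about their number. We show that the possible escort functions of admissible divergences are exactly the power laws when $n\ge3$ and exactly the Fuchsian functions when $n=2$. We begin with an example for which even the special form \eqref{product} survives on two letters.

\section{Factorization on two letters}

Let $0<a\le1$ and $\lambda\ge0$. For $P,Q$ on any alphabet put $P_t=(1-t)P+tQ$, with point probabilities $p_{t,i}$. For $0\le s<t\le1$ define
\begin{equation}\label{kappa}
\kappa(s,t)=\sum_i(p_i-q_i)\Big(\frac{p_{s,i}}{p_{t,i}}\Big)^a=\frac1{t-s}\sum_ip_{t,i}\,f\Big(\frac{p_{s,i}}{p_{t,i}}\Big)\,,
\end{equation}
where $f(x)=x^{a+1}-x^a$. This $f$ is strictly convex, and channels commute with mixing. Hence $\kappa(s,t)$ is positive for $P\ne Q$ and does not increase under channels. Both properties are inherited by the Volterra series
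\begin{equation}\label{series}
D_{a,\lambda}(P\Vert Q)=\sum_{j\ge1}\lambda^{j-1}\int_{0<t_1<\dots<t_j<1}\kappa(0,t_1)\kappa(t_1,t_2)\cdots\kappa(t_{j-1},t_j)\,dt_1\cdots dt_j\,.
\end{equation}
In a complex neighbourhood of any pair $(P,Q)$ the $j$th term is bounded by $C^j/j!$ for some $C$. So $D_{a,\lambda}$ is admissible and monotone. The first term equals $\sum_ip_i^a\int_{q_i}^{p_i}z^{-a}dz$, so $D_{a,0}$ is the Tsallis divergence.

Now take $P=(x,1-x)$ and $Q=(y,1-y)$, and use $z=p_{t,1}$ as variable of integration. Then $D_{a,\lambda}=\int_x^y\eta(x,z)\,dz$, where
\[
\eta(x,y)=k(x,y)+\lambda\int_x^yk(x,z)\eta(z,y)\,dz\,,\qquad k(x,z)=\Big(\frac{1-x}{1-z}\Big)^a-\Big(\frac xz\Big)^a\,.
\]
The operator
\[
\mathcal L=x(1-x)\partial_x^2+(1-a)(1-2x)\partial_x+a(1-a)
\]
is invariant under $x\mapsto1-x$ and satisfies
\begin{equation}\label{rec}
\mathcal Lx^{a+j}=j(a+j)x^{a+j-1}-j(j+1)x^{a+j}\,.
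\end{equation}
Thus $\mathcal Lk=0$. At $z=x$ we have $k=0$ and $\partial_xk=-a/(x(1-x))$. Differentiating the integral equation twice therefore gives
\begin{equation}\label{ivp}
\mathcal L\eta=a\lambda\eta\,,\qquad\eta\big|_{x=y}=0\,,\qquad\partial_x\eta\big|_{x=y}=-\frac a{y(1-y)}\,.
\end{equation}

For later use we solve \eqref{ivp} for any $a>0$ and any real $\lambda$. With $\nu(1-\nu)=a\lambda$, let
\[
F(x)={}_2F_1(\nu,1-\nu;1+a;x)=\sum_{j\ge0}x^j\prod_{l=0}^{j-1}\frac{l(l+1)+a\lambda}{(l+1)(l+1+a)}\,.
\]
The coefficients are $O(j^{-1-a})$. Suppose that $F(1)\ne0$, as is the case for $\lambda\ge0$, and put
\begin{equation}\label{xizeta}
\xi(x)=x^a\,\frac{F(x)}{F(1)}\,,\qquad\zeta(y)=\int_y^1z^{-a}F(1-z)\,dz\,.
\end{equation}
By \eqref{rec}, both $\xi(x)$ and $\xi(1-x)$ solve the differential equation in \eqref{ivp}. By Abel's formula,
\[
\xi'(y)\xi(1-y)+\xi(y)\xi'(1-y)=\frac a{F(1)}\big(y(1-y)\big)^{a-1}\,.
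\]
The constant is found by letting $y\to0$, since $\xi'(1-y)=o(1/y)$ by the summability of the coefficients. So the solution of \eqref{ivp} is
\begin{equation}\label{eta}
\eta=-F(1)\,\frac{\xi(x)\xi(1-y)-\xi(1-x)\xi(y)}{(y(1-y))^a}=\partial_y\big(\xi(x)\zeta(y)+\xi(1-x)\zeta(1-y)\big)\,.
\end{equation}
Integration in $y$ gives our first result.

\begin{theorem}\label{example}
For $0<a\le1$ and $\lambda\ge0$, the divergence $D_{a,\lambda}$ is admissible and monotone. On two letters it is the divergence of the complexity function \eqref{product} with $\xi$ and $\zeta$ given by \eqref{xizeta}. Here $\xi(0)=0$, $\xi(1)=1$ and $\zeta(1)=0$.
\end{theorem}

For instance, $a=1$ and $\lambda=\frac14$ give $\xi(x)=E(x)-(1-x)K(x)$, where $E$ and $K$ are the complete elliptic integrals of modulus $\sqrt x$.

For $\lambda>0$ the series $F$ has positive coefficients and radius of convergence $1$. By Pringsheim's theorem $\xi$, though continuous on $[0,1]$, is singular at $1$. It thus lacks the analytic extension to arguments beyond $1$ which is required in \cite{T06}. If monotonicity is waived, that extension can be kept. The choice $a=3$, $\lambda=-\frac23$ in \eqref{xizeta} gives $\xi(x)=x^3(2-x)$ and $\zeta(y)=\frac14(y^{-2}+2y^{-1}-3)$. Expansion in powers of $x-y$ shows that on two letters these belong to $D=\frac12(Z_3-1)-\frac14(Z_2-1)^2$, which is admissible since $Z_3\ge Z_2^2>1$ for $P\ne Q$.

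Next we show that \eqref{xizeta} is the only possibility. We need the Taylor expansion of an admissible divergence at the diagonal:
\begin{equation}\label{taylor}
D(P\Vert Q)=\sum_{N\ge2}\tau_N(\mu_2,\dots,\mu_N)\,,\qquad\mu_j=\sum_i\frac{(p_i-q_i)^j}{q_i^{j-1}}\,.
\end{equation}
Here $\tau_N$ is a polynomial which depends neither on $Q$ nor on the alphabet, and the $N$th term has degree $N$ in $P-Q$. This is a case of the higher-order Chentsov theorem of Schwachh\"ofer, Ay, Jost and L\^e \cite{SAJL}, and the proof is short. If $Q$ is uniform on $n\ge N$ letters, the term of degree $N$ is a symmetric polynomial in $P-Q$. It is therefore, in a unique way, a polynomial in $\mu_2,\dots,\mu_N$. Splitting letters changes neither this term nor the $\mu_j$, so comparison with $nn'$ letters shows that $n$ and $n'$ letters give the same polynomial. Any rational $Q$ can be split into a uniform distribution, and the general case follows by continuity.

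On two letters,
\[
\mu_j=-(x-y)^j\alpha_1\alpha_2\,\frac{\alpha_1^{j-1}-\alpha_2^{j-1}}{\alpha_1-\alpha_2}\,,
\]
with $\alpha_1,\alpha_2$ evaluated at $y$. As $\alpha_i'=-\alpha_i^2$, it follows from \eqref{taylor} that $D_{jl}=\partial_x^j\partial_y^lD|_{x=y}$ is $\alpha_1\alpha_2$ times a symmetric form of degree $j+l-2$. In particular, $D_{02}=-D_{11}=c/(y(1-y))$ with $c\ge0$.

Suppose now that \eqref{product} holds on two letters, with $\xi(0+)=0$, $\xi(1-)=1$ and $\zeta(1-)=0$. Put $\eta=\partial_yD$. As functions of $x$, $\eta$ and $\partial_y\eta$ are analytic and lie in the span of $\xi(x)$ and $\xi(1-x)$. If $c=0$, then $\eta(\cdot,y)$ would be a non-zero function with a double zero at $y$, for all $y$ in some interval. This is impossible in a space of analytic functions of dimension at most two, whose Wronskian has isolated zeros. So $c>0$.

It follows that $\eta$ and $\partial_y\eta$ have independent initial data at $x=y$ and span the same space as $\xi(x)$ and $\xi(1-x)$. This space satisfies \eqref{fuchs} with $m=2$ and
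\[
c_1=D_{21}/D_{11}\,,\qquad c_2=(D_{22}-c_1D_{12})/D_{02}\,.
\]
These are symmetric forms, say $c_1=(a-1)(\alpha_1+\alpha_2)$ and $c_2=b(\alpha_1^2+\alpha_2^2)+b'\alpha_1\alpha_2$. The exponents at $0$ are the roots of $\rho(\rho-a)=b$. The solution $\xi(1-x)$ tends to $1$ at $0$, so one exponent vanishes and $b=0$. The solution $\xi(x)$ tends to $0$, so $a>0$ and $\xi$ belongs to the exponent $a$. The equation is now $\mathcal L\xi=a\lambda\xi$ for some real $\lambda$. Hence $\xi$ is a multiple of $x^aF(x)$, and $F(1)\neq0$. Finally, $a\eta/c$ solves \eqref{ivp}, and comparing coefficients of $\xi(x)$ in the integrated form of \eqref{eta} identifies $\zeta$. This establishes:

\begin{theorem}\label{unique}
Let $D$ be admissible and let \eqref{product} hold on two letters, with $\xi(0+)=0$, $\xi(1-)=1$ and $\zeta(1-)=0$. Then $\xi$ and a positive multiple of $\zeta$ are given by \eqref{xizeta} for some $a>0$ and some real $\lambda$.
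\end{theorem}

\section{The possible escort functions}

Let $D$ be admissible and let it factorize finitely on $n$ letters, for one value of $n$. Write
\[
D(P\Vert Q)=U(P)\cdot V(Q)\,,
\]
where the $R$ components of $U$ form a basis of $\mathcal E_n$. The components of $V$ are then linearly independent too, and both vectors are analytic.

Fix $Q_0\in\Delta_n$ and use the first $n-1$ probabilities as coordinates. For some $\beta_0$, the derivatives $\partial^\beta V$ with $|\beta|\le\beta_0$ span $\mathbb R^R$ at $Q_0$, hence also near $Q_0$. A linear differential equation for $U$ can therefore be verified by taking scalar products with these derivatives. The products are derivatives of $D$ on the diagonal, and \eqref{taylor} controls them.

We shall use the following consequence of Hilbert's basis theorem.

\medskip\noindent\textbf{(H)} \textit{Let $g_0,g_1,\dots$ be vectors of fixed length over a real polynomial ring in finitely many variables. Suppose that the $i$th entry of $g_j$ is a form of degree $j+e_i$, where the integer $e_i$ does not depend on $j$. Then for every large $m$ there are forms $c_l$ of degree $l$ with $g_m=\sum_{l=1}^mc_lg_{m-l}$.}\medskip

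Indeed, the modules generated by $g_0,\dots,g_m$ stabilize, and in the resulting relation one keeps the homogeneous parts of the right degree.

First we restrict $U$ to a line $Q(t)=Q_0+tv$, where $v$ is real, $\sum v_i=0$ and no $v_i$ vanishes. Write $q_i(t)=v_i(t-t_i)$ and $\alpha_i=1/(t-t_i)$. For the pair of distributions $Q(t+s)$ and $Q(t)+w$ we have
\[
\mu_j=\sum_i(sv_i-w_i)^j\big(q_i(t)+w_i\big)^{1-j}\,.
\]
We claim that the coefficient of $s^kw^\beta$ can be written as a polynomial in the $\alpha_i$ all of whose terms have degree between $k$ and $k+|\beta|$. By homogeneity, the coefficient of $s^kw_i^l$ in the $i$th summand is a constant times $\alpha_i^{k+l-1}$. This settles the terms with $l\ge1$. The only other term is $s^j$, with coefficient
\[
\sum_iv_i\alpha_i^{j-1}=\sum_iv_i(\alpha_i^{j-1}-\alpha_1^{j-1})\,.
\]
Since $\alpha_i-\alpha_1=(t_i-t_1)\alpha_i\alpha_1$, this can be written as a form of degree $j$, and the claim follows.

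The claimed property is preserved by sums and products of power series in $s$ and $w$. By \eqref{taylor}, each product $\frac{d^k}{dt^k}U(Q(t))\cdot\partial^\beta V(Q(t))$ is therefore a sum of forms of degrees $k,\dots,k+|\beta|$. Let $g_k$ list all these forms for $|\beta|\le\beta_0$, and apply (H). We find that each component $\varphi$ of $U(Q(t))$ satisfies
\begin{equation}\label{line}
\varphi^{(m)}=\sum_{l=1}^mc_l(\alpha_1,\dots,\alpha_n)\,\varphi^{(m-l)}\,,
\end{equation}
first near $t=0$ and then along the whole segment by analyticity. For $n=2$ this is \eqref{fuchs}.

In general, $c_l$ has poles of order at most $l$ at the $t_i$ and is $O(t^{-l})$ at infinity. By Fuchs' theorem \cite[Ch.~4]{CL}, the solutions of such an equation grow at most like a power in every sector at these points.

Now let $n\ge3$ and consider
\[
X=\Big\{z\in\mathbb C^n:\ \sum z_i=1,\ z_1\cdots z_n\ne0\Big\}\,.
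\]
By \eqref{taylor}, all products $\partial^\gamma U(Q)\cdot\partial^\beta V(Q)$ are Laurent polynomials in $q_1,\dots,q_n$. These form a Noetherian ring, so the vectors $(\partial^\gamma U\cdot\partial^\beta V)_{|\beta|\le\beta_0}$ generate a finitely generated module. Hence, for some $k$, each derivative of $U$ of order $k+1$ is a combination of those of order at most $k$, with Laurent polynomials as coefficients. In other words, $Y=(\partial^\gamma U)_{|\gamma|\le k}$ satisfies a system $\partial_jY=C_jY$ with matrices $C_j$ holomorphic on $X$.

A local solution of this system extends, by integration along rays, to every ball in $X$ centred at the point considered. So $U$ continues analytically along every path in $X$. Everything said about $U$ also holds for $V$, because $D(Q\Vert P)$ is admissible too.

Continue $U$ and $V$ along the same loop based at $Q_0$, and call the results $\widetilde U$ and $\widetilde V$. Laurent polynomials are single-valued, so $\widetilde U(P)\cdot\widetilde V(Q)$ and $U(P)\cdot V(Q)$ have the same Taylor series at $(Q_0,Q_0)$. By linear independence of the components, $\widetilde U=MU$ and $\widetilde V=(M^{\mathsf T})^{-1}V$ for an invertible constant matrix $M$.

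Here the third letter enters. By a theorem of Hattori \cite{Hattori}, the complement of $n$ affine hyperplanes in general position in $\mathbb C^d$, where $n>d\ge2$, has fundamental group $\mathbb Z^n$. This applies to $X$ with $d=n-1$. Thus a loop in $X$ is determined up to homotopy by the winding numbers of $z_1,\dots,z_n$.

The rest follows the classical treatment of regular singular systems, cf.\ \cite{Deligne}. Let $M_j$ belong to the loop along which $z_j$ winds once and the other coordinates do not wind. The $M_j$ commute. Choose polynomials $L_j$ in $M_j$ with $\exp(2\pi iL_j)=M_j$. Then
\[
U_0(z)=\prod_jz_j^{-L_j}\,U(z)\,,\qquad V_0(z)=\prod_jz_j^{L_j^{\mathsf T}}\,V(z)
\]
are single-valued and holomorphic on $X$.

On the complexification of each line considered above, $U_0$ has at most power growth at the $t_i$ and at infinity. So for each $v$ there are integers $N,N'$ such that $(z_1\cdots z_n)^NU_0$ is a polynomial of degree at most $N'$ on that line. For given $N,N'$ this is a closed condition on $v$: it says that the homogeneous Taylor terms at $Q_0$ of degree above $N'$ vanish at $v$. By Baire's theorem, one pair $N,N'$ serves for an open set of directions, and these Taylor terms then vanish identically. Thus the components of $U_0$, and likewise those of $V_0$, are Laurent polynomials. The entries of $\prod_jp_j^{L_j}$ are combinations of the functions \eqref{power}, and we arrive at:

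\begin{theorem}\label{necessity}
Let $D$ be admissible and let it factorize finitely on $n$ letters. If $n=2$, every escort function is Fuchsian. If $n\ge3$, every escort function is a power law, and on $n$ letters
\begin{equation}\label{matrix}
D(P\Vert Q)=V_0(Q)^{\mathsf T}\prod_{j=1}^n\Big(\frac{p_j}{q_j}\Big)^{L_j}U_0(P)
\end{equation}
with commuting complex matrices $L_j$ and vectors $U_0,V_0$ of Laurent polynomials.
\end{theorem}

Let us apply this to $D_{a,\lambda}$ with $\lambda>0$. Let $T_0$ and $T_1$ denote continuation around $0$ and $1$, acting on the solutions of $\mathcal L\varphi=a\lambda\varphi$. The exponents at $1$ are $0$ and $a$, so $\xi$ tends to $1$ in every sector at that point. If $\xi$ were an eigenvector of $T_1$, the eigenvalue would be $1$ and the singularity of $\xi$ at $1$ would be removable, which it is not. In particular $T_1$ is not scalar, and by symmetry neither is $T_0$. So $\xi$ spans an eigenspace of $T_0$ which $T_1$ does not preserve, and $T_0T_1\ne T_1T_0$.

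On the other hand, the real solutions belong to $\mathcal E_2$ by \eqref{eta}. Finite factorization on three letters would make them restrictions of power laws to the distributions $(x,\frac{1-x}2,\frac{1-x}2)$, and on such functions $T_0$ and $T_1$ commute. Hence:

\begin{corollary}
For $0<a\le1$ and $\lambda>0$, the divergence $D_{a,\lambda}$ does not factorize finitely on any alphabet with three or more letters.
\end{corollary}

\section{All these escort functions occur}

To prove that Theorem \ref{necessity} cannot be improved, we need a supply of monotone divergences. Let $h$ be real-analytic on $]0,\infty[^d$, with all $|\partial_j^2h|$ bounded by a multiple of $\prod_l(r_l+1/r_l)^N$. For $b\ge N+2$ and all large $C$, the function $h+C\prod_l(r_l^b+r_l^{-2b})$ is strictly convex in each variable separately. Jensen's inequality, applied to one summation index at a time, shows that
\begin{equation}\label{convex}
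D=\sum_{i_1,\dots,i_d}q_{i_1}\cdots q_{i_d}\,h(r_{i_1},\dots,r_{i_d})-h(1,\dots,1)+C\big((Z_b+Z_{-2b})^d-2^d\big)
\end{equation}
is monotone and positive for $P\ne Q$. So it is admissible.

We also need a fact about linear independence, valid for $n\ge2$.

\medskip\noindent\textbf{(I)} \textit{If $\mathbf a$ runs through representatives of $\mathbb C^n/\mathbb Z^n$, the functions $q^{\mathbf a}\ln^{\mathbf k}q$ on $\Delta_n$ are linearly independent over the Laurent polynomial functions.}\medskip

To see this, continue a linear relation along loops in $X$ with arbitrary winding vector $\mathbf m\in\mathbb Z^n$. At each point $Q$ one obtains a vanishing sum of distinct characters of $\mathbf m$ multiplied by polynomials in $\mathbf m$. All these polynomials must vanish, and with them the coefficients of the relation.

Note finally that any linear functional, applied to a finitely factorizing $D$ in the variable $Q$, produces a member of the complex span of $\mathcal E_n$.

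\medskip\noindent\textit{Three or more letters.} Let $\varphi$ be a power law, with exponent vectors $\mathbf a^1,\dots,\mathbf a^J$ and with all $k_i<K$. Choose $J$ different strictly increasing $n$-tuples of positive integers, all with the same sum, and multiply them by $K$. Call the results $\mathbf N^1,\dots,\mathbf N^J$. In \eqref{convex} take $d=n$ and
\[
h(r)=\operatorname{Re}\sum_{j=1}^Jr^{\mathbf a^j}\ln^{\mathbf N^j}r\,.
\]
Then $D$ factorizes finitely. Expand it on $n$ letters in powers of the $\ln q_i$, and consider the coefficient of $\ln^{\mathbf N^j-\mathbf k}q$, where all $k_i<K$.

Every $\ln q_i$ is present in this monomial, so only terms in which $(i_1,\dots,i_n)$ is a permutation contribute. A rearrangement of some $\mathbf N^{j'}$ which dominates $\mathbf N^j-\mathbf k$ also dominates $\mathbf N^j$, as all entries are multiples of $K$. Having the same sum, it equals $\mathbf N^j$. So only one term contributes, and the coefficient is a non-zero multiple of
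\[
\operatorname{Re}\big(q^{\mathbf 1-\mathbf a^j}p^{\mathbf a^j}\big)\ln^{\mathbf k}p\,.
\]
By (I), this function of $P$ lies in $\mathcal E_n$ for every $Q$. Varying $Q$ gives both the real and the imaginary part of $p^{\mathbf a^j}\ln^{\mathbf k}p$. Hence $\varphi\in\mathcal E_n$.

\medskip\noindent\textit{Two letters.} Let $\varphi$ be Fuchsian. We first improve its equation. The function $\varphi(1-x)$ solves \eqref{fuchs} with $\alpha_1$ and $\alpha_2$ interchanged, and the constant $1$ is Fuchsian too. For each of these three functions, differentiation of its equation expresses the $j$th derivative through a fixed number of initial derivatives, the coefficient of the $i$th being a form of degree $j-i$. By (H), the three functions satisfy a common equation \eqref{fuchs} of odd order $m=2k+1\ge3$. They also satisfy its mirror image. By averaging the two equations we may assume that all $c_l$ are symmetric.

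Let $G(\cdot,y)$ be the solution whose derivatives at $y$ of orders $0,\dots,m-1$ are $0,\dots,0,1$. These functions span the solution space, since $\partial_y^jG(\cdot,y)$ vanishes at $y$ to the exact order $m-1-j$ for $j<m$.

For arbitrary $r_1,r_2>0$, let $\chi(r_1,r_2)=u(1)$, where $u(s)$ has the initial data $0,\dots,0,1$ at $s=0$ and solves
\[
u^{(m)}=\sum_{l=1}^mc_l(\omega_1,\omega_2)\,u^{(m-l)}\,,\qquad\omega_i=\frac{r_i-1}{1-s+sr_i}\,.
\]
The function $\chi$ is symmetric and extends holomorphically to $|\arg r_i|<\pi/4$. The substitution of $y+s(x-y)$ for the variable in \eqref{fuchs} shows that
\begin{equation}\label{cauchy}
G(x,y)=(x-y)^{2k}\,\chi\Big(\frac xy,\frac{1-x}{1-y}\Big)\,.
\end{equation}

To bound $\chi$, let $|\arg r_i|<\pi/4$ and $1/\Lambda\le|r_i|\le\Lambda$, and put
\[
\rho(s)=\frac1{s+1/\Lambda}+\frac1{1-s+1/\Lambda}\,.
\]
Then $|\omega_i|\le6\rho$, $|\rho'|\le\rho^2$, $\rho\ge1$ and $\int_0^1\rho=2\ln(1+\Lambda)$. So the vector $Y=(u^{(j)}/\rho^j)_{j<m}$ satisfies $|Y(0)|\le1$ and $|Y'|\le C_0\rho|Y|$, with $C_0$ independent of $\Lambda$. Gronwall's inequality gives $|\chi|\le(1+\Lambda)^{2C_0}$. By Cauchy's estimates, we may use \eqref{convex} with $d=2$ and
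\[
h(r_1,r_2)=\tfrac12(r_1-r_2)^2\big((r_1-1)(1-r_2)\big)^{k-1}\chi(r_1,r_2)\,.
\]
On two letters, $q_1q_2(r_1-r_2)^2$ and $(r_1-1)(1-r_2)$ both equal $(x-y)^2/(y(1-y))$. By \eqref{cauchy},
\[
D=H(x,y)-4C+C(Z_b+Z_{-2b})^2\,,\qquad H(x,y)=\frac{G(x,y)}{(y(1-y))^k}\,.
\]
Thus $D$ factorizes finitely on two letters.

It remains to exclude cancellation. Let $W$ be the finite-dimensional span of $1$ and the functions $H(x,\cdot)$. Let $W_b$ be spanned by the powers of $Q$ which occur in $(Z_b+Z_{-2b})^2$. Modulo $\mathbb Z^2$, their exponent vectors are $b$ times non-zero integer vectors. Let $b$ run through infinitely many large numbers which, together with $1$, are rationally independent. By (I), the spaces $W_b$ are then independent, so one of them has zero intersection with $W$.

For this $b$, the space $\mathcal E_2$ contains all the functions $H(\cdot,y)-4C$. They solve our equation. Some $m$ of them form a basis of the solutions when $C=0$. Their determinant is a polynomial in $C$, so they also form a basis for all large $C$. Hence $\varphi\in\mathcal E_2$.

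\medskip
Together with Theorem \ref{necessity}, the two constructions give the classification.

\begin{theorem}\label{main}
For $n\ge2$ and a real function $\varphi$ on $\Delta_n$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\varphi$ is an escort function of an admissible divergence which factorizes finitely on $n$ letters;
\item[(ii)] $\varphi$ is an escort function of such a divergence which is, in addition, monotone;
\item[(iii)] $n=2$ and $\varphi$ is Fuchsian, or $n\ge3$ and $\varphi$ is a power law.
\end{enumerate}
\end{theorem}

Analyticity cannot be weakened to infinite differentiability, for any $n$. Choose $P_0,Q_0\in\Delta_n$ with distinct ratios $r_i$ and distinct entries $q_i$. The map $Z=(Z_2,\dots,Z_{2n-1})$ is a local diffeomorphism at this pair, by the confluent Vandermonde determinant. It also determines nearby pairs up to a permutation of the letters, since the moments of orders $0,\dots,2n-1$ determine the measure $\sum q_i\delta_{r_i}$ among measures with at most $n$ atoms. So if $\varphi$ and $\psi$ are non-zero smooth functions with small supports near $P_0$ and $Q_0$, there is a smooth $g$ of compact support with
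\[
g(Z)=\sum_\pi\varphi(\pi P)\psi(\pi Q)
\]
on $n$ letters, the sum extending over all permutations. For large $C$, the function $D=g(Z)+C\sum_{j=2}^{2n-1}(Z_j-1)$ increases strictly with each $Z_j$. It is thus a smooth monotone divergence on all alphabets. It factorizes finitely on $n$ letters. The functions $\psi(\pi Q)$ are linearly independent modulo analytic functions, so the arbitrary function $\varphi$ is an escort function.

\section{Conclusions}

For analytic divergences which respect sufficiency, power-law escorting needs neither a generator nor a sum over letters. It is enough that system and observer separate, with any finite number of terms, on one alphabet of at least three letters. The Tsallis index then reappears as the commuting matrices in \eqref{matrix}. On two letters the fundamental group is not commutative and the conclusion fails, even under data processing on all alphabets and even for the two-term form \eqref{product}.

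We have not determined the full set of parameters in Theorem \ref{unique} for which a monotone admissible extension exists. Theorem \ref{example} supplies the range $0<a\le1$, $\lambda\ge0$. It would also be of interest to know whether $\lambda$ has a physical meaning for two-state systems.

\end{document}
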